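\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\N}{\boldsymbol{N}}
\newcommand{\Nh}{\widehat{\boldsymbol{N}}}
\newcommand{\Nt}{\widetilde{\boldsymbol{N}}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\g}{\boldsymbol{\gamma}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathrm{E}}
\begin{document}

\title{\textbf{Uniform improvement of phi-divergence tests for the likelihood ratio order: an approach based on concordance}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mart\'{\i}n, Mata and Pardo proposed two families of phi-divergence statistics for testing homogeneity of $I$ multinomial samples with $J$ categories against the likelihood ratio order. We study how far these tests can be improved at no cost in size or power. The likelihood ratio test cannot be improved. Take any other power divergence, in either family, with $I\geq3$, positive limiting sampling fractions and a level $\alpha<1/2$. When $J$, and then the sample size, are large enough, we construct a randomized test with the same rejection probability at every null distribution and more power at every alternative. At one alternative it raises the power from about $\alpha$ to nearly $1$. The same holds, on an open set of sampling fractions, for every twice continuously differentiable $\phi$ other than that of Kullback--Leibler. The cause is that these statistics can decrease when a table becomes more concordant. Among likelihood ratio ordered tables of all dimensions, the power divergence of index $\lambda$ decreases by at most a bounded factor if and only if $0\leq\lambda\leq1$.
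\end{abstract}

\section{Introduction\label{Intro}}

This paper concerns the comparison of $I$ ordered treatments through a response with $J$ ordered categories. The data form an $I\times J$ table $\N$ with independent rows. Row $i$ is multinomial with size $n_i$ and positive probabilities $\pi_{i1},\ldots,\pi_{iJ}$, and $n=\sum_in_i$. Let $\g$ be the vector of local log odds ratios,
\[
\gamma_{ij}=\log\frac{\pi_{ij}\pi_{i+1,j+1}}{\pi_{i+1,j}\pi_{i,j+1}},\qquad i<I,\ j<J.
\]
With inequalities between vectors read componentwise, homogeneity and the likelihood ratio order are the hypotheses
\[
H_0:\ \g=\boldsymbol{0}\qquad\text{versus}\qquad H_1:\ \g\geq\boldsymbol{0},\ \g\neq\boldsymbol{0}.
\]
Mart\'{\i}n, Mata and Pardo (2014) introduced two families of test-statistics for this problem, $T_\phi$ and $S_\phi$, and proved that they share a chi-bar limit. On the basis of simulations they recommended the power divergence members $T_2$ and $S_2$ in place of the likelihood ratio statistic.

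Table \ref{t1} motivates our work. It shows two possible samples from the first design of that simulation study. They have the same margins. The second is obtained from the first by giving a lower response to three patients under the first treatment, and a higher response to three patients under later treatments. These changes all point towards $H_1$. Nevertheless, the $5\%$ test based on $T_2$ rejects $H_0$ for the first sample and accepts it for the second. We call such a decrease of a statistic a \emph{reversal}.

\begin{table}[htbp]\centering
\begin{tabular}{lccccccc}\hline
&\multicolumn{3}{c}{$\N$}&\qquad&\multicolumn{3}{c}{$\N'$}\\\hline
Treatment 1&0&3&1&&3&0&1\\
Treatment 2&3&0&3&&2&1&3\\
Treatment 3&4&0&4&&3&1&4\\
Treatment 4&5&0&5&&4&1&5\\\hline
\end{tabular}
\caption{A reversal: $T_2(\N)=23.60$ and $T_2(\N')\leq2.35$.\label{t1}}
\end{table}

The role of convex and monotone acceptance regions in admissibility is classical; see Birnbaum (1955), Stein (1956) and Matthes and Truax (1967). Cohen and Sackrowitz (1991) described the unbiased admissible tests against nonnegative local log odds ratios, and Cohen and Sackrowitz (1998) showed how to make a given statistic monotone. This theory says that a reversal across the critical value makes a test inadmissible. It does not say which of $T_\phi$ and $S_\phi$ have reversals, or how much power can be recovered. Fan, Liao and Yao (2015) and Kock and Preinerstorfer (2019) increase the power of high-dimensional tests by also rejecting on an event of small null probability. We borrow this idea. In their work the size is preserved asymptotically, while here the reversals pay for the new event exactly. Finally, Tenzer and Elidan (2016) showed that mutual information increases with concordance under total positivity. We do not know of an earlier version, up to constants, for other divergences.

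Section \ref{Sec:LM} relates the model to the concordance order. Section \ref{Sec:Adm} shows, by classical arguments, that the likelihood ratio test cannot be improved, and that neither can $S_\phi$ when $\min(I,J)=2$. The new results follow. In Section \ref{Sec:Gain} we prove that every other smooth $\phi$ has reversals when $I\geq3$. For large $J$ and $n$, and suitable sampling fractions, we turn them into a uniform improvement that raises a power of about $\alpha$ to nearly $1$. For power divergences all positive sampling fractions are suitable. Section \ref{Sec:Rev} determines the power divergences whose reversals within $H_1$ are bounded. Section \ref{Ex} contains examples, and the longer proofs are in the Appendix.

\section{Modeling concordance through loglinear models\label{Sec:LM}}

A \emph{table} is a nonnegative real matrix. Empty columns are deleted when statistics are computed. A table is \emph{ordered} if it is positive and its local odds ratios are at least $1$. For a table $\x$, let $\widehat{\x}$ be the table with the same margins and proportional rows, and let $F(\x)$ have components
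\[
F_{ij}(\x)=\sum_{a\leq i}\sum_{b\leq j}x_{ab},\qquad i<I,\ j<J.
\]
We write $\x\preceq\y$, and call $\y$ more \emph{concordant} than $\x$ (Tchen (1980)), if the margins agree and $F(\x)\leq F(\y)$. For a matrix $(g_{ij})$ put $\Delta_{ij}g=g_{ij}-g_{i+1,j}-g_{i,j+1}+g_{i+1,j+1}$. If $\x$ and $\y$ are real matrices with equal margins, summation by parts gives
\begin{equation}
\sum_{i,j}(y_{ij}-x_{ij})g_{ij}=\sum_{i<I,\,j<J}\bigl(F_{ij}(\y)-F_{ij}(\x)\bigr)\Delta_{ij}g.\label{parts}
\end{equation}
The same computation puts the saturated loglinear model in the form
\begin{equation}
\Pr(\N)\propto\exp\Bigl\{\sum_j\beta_jN_{\bullet j}+\g^TF(\N)\Bigr\}\Big/\prod_{i,j}N_{ij}!,\label{expfam}
\end{equation}
where $N_{\bullet j}$ are the column totals and $\boldsymbol{\beta}\in\mathbb{R}^J$ is free. The samples with given column totals form a \emph{fibre}. Conditionally on a fibre, the law of $\N$ is its null law tilted by $\exp\{\g^TF(\N)\}$.

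The following duality describes the order restricted maximum likelihood fit, also when there are empty cells. For existence and computation of this fit see M\"{o}sching and D\"{u}mbgen (2020).

\begin{theorem}\label{ThDual}
Let $\Nt$ be the minimizer of $\sum x_{ij}\log x_{ij}$ over $\{\x:\x\succeq\N\}$. Every maximizing sequence for $\sum N_{ij}\log y_{ij}$, among ordered tables $\y$ with row totals $n_i$, converges to $\Nt$.
\end{theorem}

\begin{proof}
The minimizer exists and is unique by compactness and strict convexity. For $\y$ as in the statement, (\ref{parts}) gives
\[
\sum N_{ij}\log y_{ij}\leq\sum\widetilde N_{ij}\log\widetilde N_{ij}-\sum\widetilde N_{ij}\log(\widetilde N_{ij}/y_{ij}).
\]
The last sum is a Kullback--Leibler divergence. So it suffices to show that the supremum of the left side is at least $\sum\widetilde N_{ij}\log\widetilde N_{ij}$.

Suppose that $\N$ is positive. The derivative of the objective at $\Nt$ in the direction $\N-\Nt$ is nonnegative. This forces $\Nt$ to be positive and gives $\sum(N_{ij}-\widetilde N_{ij})\log\widetilde N_{ij}\geq0$. The derivative in the direction that increases only $F_{ij}$ is $\Delta_{ij}\log\widetilde N\geq0$. Thus $\Nt$ is ordered and we can take $\y=\Nt$.

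In general, add $\eta>0$ to every cell of $\N$. The resulting minimizers $\x^\eta$ are ordered and satisfy $\sum N_{ij}\log x^\eta_{ij}\geq\sum x^\eta_{ij}\log x^\eta_{ij}-O(\eta)$. Their limit points as $\eta\to0$ are more concordant than $\N$. Rescaling their rows by factors $1+O(\eta)$ finishes the proof.
\end{proof}

\section{Test-statistics that cannot be improved\label{Sec:Adm}}

Throughout, $\phi$ is convex and twice continuously differentiable on $(0,\infty)$, with $\phi(1)=\phi'(1)=0$, $\phi''(1)=1$ and $\phi(0)=\lim_{x\downarrow0}\phi(x)$. Put $d_\phi(\x,\y)=\sum y_{ij}\phi(x_{ij}/y_{ij})$. In terms of counts, the statistics of Mart\'{\i}n, Mata and Pardo are
\[
T_\phi=2\bigl(d_\phi(\N,\Nh)-d_\phi(\N,\Nt)\bigr),\qquad S_\phi=2d_\phi(\Nt,\Nh).
\]
If empty cells leave $T_\phi$ undefined, it may be given any value. The power divergences have $\phi_\lambda''(x)=x^{\lambda-1}$, and for them we write $d_\lambda$, $T_\lambda$, $S_\lambda$. The likelihood ratio statistic is $T_0=S_0$, and Pearson's is $S_1$.

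The test based on a statistic $U$ rejects when $U>c$, where $c$ may depend on the fibre. A possibly randomized test $\psi'\neq\psi$ \emph{improves} $\psi$ if $\E\psi'\leq\E\psi$ throughout $H_0$ and $\E\psi'\geq\E\psi$ throughout $H_1$. We also use the statistic
\[
S_\phi^\ast=2\min\{d_\phi(\x,\Nh):\x\succeq\N\},
\]
which is of the directed type proposed by Cohen and Sackrowitz (1998).

\begin{theorem}\label{ThAdm}
A test based on $S^\ast_\phi$ cannot be improved, whatever its critical values. If $\phi=\phi_0$ or $\min(I,J)=2$, then $S_\phi=S_\phi^\ast$.
\end{theorem}

\begin{proof}
We use the Birnbaum--Stein argument. Suppose that $\psi'$ improves such a test $\psi$, and put $a(\N)=(\psi'-\psi)(\N)/\prod N_{ij}!$. Choose $\boldsymbol{\beta}$ so that $\sum\beta_jN_{\bullet j}$ has a unique maximizer among the fibres on which $a\not\equiv0$. Replace $\boldsymbol{\beta}$ by $t\boldsymbol{\beta}$ in (\ref{expfam}) and let $t\to\infty$. On that fibre, $h(\g)=\sum a(\N)\exp\{\g^TF(\N)\}$ is then nonnegative on $H_1$, and $h(\boldsymbol{0})\leq0$. Hence $a(\N_0)<0$ for some $\N_0$, and $\psi$ rejects at $\N_0$.

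In this fibre, $\psi$ accepts exactly when $F(\N)$ belongs to
\[
\{F(\x)-\boldsymbol{v}:\ \boldsymbol{v}\geq\boldsymbol{0},\ \widehat{\x}=\Nh,\ 2d_\phi(\x,\Nh)\leq c\}.
\]
This set is closed and convex, and is preserved by decreasing any coordinate. So there is $\g\geq\boldsymbol{0}$ for which $\g^TF$ is larger at $\N_0$ than at every accepted sample. After a perturbation, $\g$ is positive and $\g^TF$ is injective on the fibre. Its maximizer over $\{a\neq0\}$ is rejected by $\psi$, so $a<0$ there. Then $h(t\g)<0$ for large $t$, a contradiction.

Theorem \ref{ThDual} gives $S_0=S_0^\ast$. For $I=2$ we use isotonic duality (Barlow and Brunk (1972)). Represent $\x$ by the polygon from the origin with increments $(N_{\bullet j},x_{1j})$ and slopes $b_j$. Then $d_\phi(\x,\Nh)=\sum N_{\bullet j}\Psi(b_j)$ with $\Psi$ convex. Let $\x^\circ$ correspond to the least concave majorant of the polygon of $\N$. If $\Psi$ is differentiable on $[0,1]$ and $\x\succeq\N$, then
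\[
\sum_jN_{\bullet j}\bigl(\Psi(b_j)-\Psi(b_j^\circ)\bigr)\geq\sum_{j<J}\bigl(\Psi'(b^\circ_j)-\Psi'(b^\circ_{j+1})\bigr)\bigl(F_{1j}(\x)-F_{1j}(\x^\circ)\bigr)\geq0,
\]
because the slope drops only where $F_{1j}(\x^\circ)=F_{1j}(\N)$. A general $\Psi$ is an increasing limit of such functions. So $\x^\circ$ is a minimizer for every $\phi$, and therefore equals $\Nt$. The case $J=2$ follows by transposition.
\end{proof}

\section{Asymptotic gain in power\label{Sec:Gain}}

Let $I\geq3$, let $\bnu$ be a positive probability vector of length $I$, and put $\omega(x)=x\phi''(x)$. We call $\bnu$ \emph{reversing} for $\phi$ if there are $r_1>\cdots>r_I>0$ with $\sum\nu_ir_i=1$ such that
\begin{equation}
\omega(r_1)<\omega(r_2)\qquad\text{or}\qquad\omega(r_{I-1})>\omega(r_I).\label{rev}
\end{equation}
For a positive $I\times2$ array $\x$ with column totals $k_1,k_2$, put
\[
r_{ij}=\frac{x_{ij}}{\nu_ik_j},\qquad s_\phi(\x)=2\sum_{i,j}\nu_ik_j\phi(r_{ij}).
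\]
Such an array will hold the first two columns of a large table, so $F(\x)$ includes both $j=1$ and $j=2$. We call $\x$ \emph{strictly ordered} if $r_{i1}/r_{i2}$ and $r_{i2}$ are strictly decreasing in $i$.

\begin{theorem}\label{ThRev}
Let $I\geq3$. If $\phi=\phi_\lambda$ with $\lambda\neq0$, every $\bnu$ is reversing. For any $\phi\neq\phi_0$, the reversing vectors form a nonempty open set. If $\bnu$ is reversing, there are strictly ordered arrays $\x,\x'$ with column totals $1$ such that $F(\x)<F(\x')$ in every component and $s_\phi(\x)>s_\phi(\x')$.
\end{theorem}

\begin{proof}
For $\phi_\lambda$ we have $\omega(x)=x^\lambda$, which is strictly monotone. If $\phi\neq\phi_0$, then $\omega$ is continuous and not constant, so $\omega(t)\neq\omega(u)$ for some $t<1<u$. According to the sign, take $(r_1,r_2)=(u,t)$ or $(r_{I-1},r_I)=(u,t)$, and complete the sequence. As $r_1>1>r_I$, some $\bnu$ has $\sum\nu_ir_i=1$. Nearby vectors are handled by rescaling the $r_i$.

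Suppose that the first inequality in (\ref{rev}) holds. Choose $1=e_1=e_2>e_3>\cdots>e_I$ with $\sum\nu_ir_ie_i=0$. Take the array with $r_{i2}=r_i$ and $r_{i1}=r_i(1+\eta e_i)$, for small $\eta>0$. Now add an amount to the cells $(1,1),(2,2)$ and subtract it from $(1,2),(2,1)$. The derivative of $s_\phi/2$ with respect to this amount is
\[
\phi'(r_1(1+\eta))-\phi'(r_1)-\phi'(r_2(1+\eta))+\phi'(r_2)=\eta\bigl(\omega(r_1)-\omega(r_2)\bigr)+o(\eta)<0.
\]
Under the second inequality, take $e_1>\cdots>e_{I-1}=e_I=-1$ and use the last two rows. The derivative is then $-\eta(\omega(r_{I-1})-\omega(r_I))+o(\eta)<0$.

In both cases a small transfer makes the array strictly ordered. Let $\x$ and $\x'$ result from a small transfer and from twice that transfer. Finally, move a much smaller amount from cell $(I,1)$ of $\x'$ to cell $(1,1)$. This increases every component of $F(\x')$ and preserves the other strict inequalities.
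\end{proof}

We consider two choices of $c$ at level $\alpha$. The \emph{chi-bar} value is the upper $\alpha$ quantile of the limit law with estimated weights, as used by Mart\'{\i}n, Mata and Pardo. The \emph{conditional} value is the smallest $c$ for which $\{U>c\}$ has null probability at most $\alpha$ given the fibre.

\begin{theorem}\label{ThMain}
Let $I\geq3$, let $\bnu$ be reversing for $\phi$, and let $n_i/n\to\nu_i$. Fix $0<\alpha<1/2$ and $\varepsilon>0$. Let $\psi$ be the test based on $T_\phi$ or $S_\phi$, with chi-bar or conditional critical values. There is $J_0$ such that, for each $J\geq J_0$ and all sufficiently large $n$, some randomized test $\psi'$ has the following properties.
\begin{enumerate}
\item[(i)] $\E\psi'=\E\psi$ at every point of $H_0$, and $\E\psi'>\E\psi$ at every point of $H_1$.
\item[(ii)] There are $P_0$ in $H_0$ and $P_1$ in $H_1$, with all expected counts at least $1/\varepsilon$, such that
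\[
|\E_{P_0}\psi-\alpha|\leq\varepsilon,\qquad\E_{P_1}\psi\leq\alpha+\varepsilon,\qquad\E_{P_1}\psi'\geq1-\varepsilon.
\]
\end{enumerate}
\end{theorem}

The proof is in Section \ref{PfMain}. Property (i) is exact for the given $n$. By (ii), the gain is not due to a conservative critical value. Theorems \ref{ThAdm}--\ref{ThMain} thus give a dichotomy for each $I\geq3$. The supremum, over designs and alternatives, of the power gained by an improvement is $0$ if $\phi=\phi_0$, and at least $1-\alpha$ for every other $\phi$. For comparison, no unbiased test of size $\alpha$ can gain more than $1-\alpha$.

\section{Reversals of power divergence measures\label{Sec:Rev}}

Under a fixed alternative with joint probabilities $\p$, both $T_\lambda/(2n)$ and $S_\lambda/(2n)$ converge to $d_\lambda(\p,\widehat{\p})$. The largest factor by which this limit can fall when the alternative becomes more concordant is
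\[
\rho_\lambda=\sup\left\{\frac{d_\lambda(\p,\widehat{\p})}{d_\lambda(\q,\widehat{\q})}:\ \p\preceq\q\text{ ordered tables of any dimensions},\ \q\neq\widehat{\q}\right\}.
\]

\begin{theorem}\label{ThRho}
We have $\rho_\lambda<\infty$ if and only if $0\leq\lambda\leq1$, and $\rho_\lambda=1$ if and only if $\lambda=0$.
\end{theorem}

\begin{proof}
The case $\lambda=0$ is the discrete form of the result of Tenzer and Elidan (2016). Indeed, by (\ref{parts}),
\begin{equation}
d_0(\q,\widehat{\q})-d_0(\p,\widehat{\p})=d_0(\q,\p)+\sum(q_{ij}-p_{ij})\log p_{ij}\geq0.\label{KL}
\end{equation}
The second example of Section \ref{Ex} shows that $\rho_\lambda>1$ for $\lambda>0$ and $\rho_\lambda=\infty$ for $\lambda>1$. Section \ref{PfRho} shows that $\rho_\lambda<\infty$ for $0<\lambda\leq1$ and $\rho_\lambda=\infty$ for $\lambda<0$.
\end{proof}

The bounded range runs exactly from the likelihood ratio statistic to Pearson's. It contains the Cressie--Read value $2/3$, but not the recommended value $2$.

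\section{Examples\label{Ex}}

We first return to Table \ref{t1}, in which $\N\preceq\N'$. The fit $\Nt$ has rows
\[
(2.4,\,0.6,\,1),\quad(2.4,\,0.6,\,3),\quad(3.2,\,0.8,\,4),\quad(4,\,1,\,5).
\]
To see this, note that this table is more concordant than $\N$ and has the same value of $F_{12}$. Its only nonzero local log odds ratio is $\gamma_{12}=\log3$. By (\ref{parts}) it satisfies the first order condition for the minimum in Theorem \ref{ThDual}. Hence
\[
T_2(\N)=\tfrac13(177.54-106.75)=23.60,\qquad T_2(\N')\leq2d_2(\N',\Nh)=\tfrac13(35.04-28)<2.35.
\]
The $5\%$ chi-bar value is at least $2.70$, the value for a single constraint, and at most $12.60$, the value for $\chi^2_6$. So $\N$ is rejected and $\N'$ is accepted. Under $H_0$, $\N'$ is $3\cdot4\cdot5=60$ times as probable as $\N$. By (\ref{expfam}), the test is improved by accepting at $\N$ and rejecting at $\N'$ with probability $1/60$.

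For the second example let $K\geq2$, $n=2K+4$ and $0<\eta<1$. The tables
\[
\x=\begin{pmatrix}K&\eta^2&\eta^4\\1&1&\eta^2\\1&1&K\end{pmatrix}\ \preceq\
\y=\begin{pmatrix}K&\eta^2&\eta^4\\2-\eta&\eta&\eta^2\\\eta&2-\eta&K\end{pmatrix}
\]
are ordered. At $\eta=0$ every nonempty cell of $\y$ has $y_{ij}/\widehat y_{ij}=2$. In $\x$ the two cells equal to $K$ have ratio $2$, and the four cells equal to $1$ have ratios $1,n/4,4/n,1$. For $\lambda>0$ it follows that
\[
\lim_{\eta\to0}\frac{d_\lambda(\x,\widehat{\x})}{d_\lambda(\y,\widehat{\y})}=1+\frac{(n/4)^\lambda+(4/n)^\lambda+2-2^{\lambda+2}}{n(2^\lambda-1)}.
\]
This exceeds $1$ for large $n$. It tends to $5/4$ if $\lambda=1$ and to infinity if $\lambda>1$.

\section{Summary and conclusion}

With three or more treatments, the likelihood ratio statistic is the only member of the two families whose test cannot be improved in any design. For every other smooth member the possible gain in power is at least $1-\alpha$, in the sense of Section \ref{Sec:Gain}. A user who prefers another divergence can avoid this defect by using $S_\phi^\ast$.

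Theorem \ref{ThMain} needs many categories, and we have not estimated $J_0$. It does not say that the likelihood ratio test is more powerful than $T_2$ or $S_2$, so it does not contradict the published simulations. We have not determined the values of $\rho_\lambda$ for $0<\lambda\leq1$.

\appendix
\section{Appendix}

For a positive definite matrix $\bS$ put
\[
Q(\y)=\y^T\bS^{-1}\y,\qquad W(\y)=\min_{\boldsymbol{z}\geq\y}Q(\boldsymbol{z}),
\]
and let $\widetilde{\y}$ be the minimizer. Thus $\sqrt W$ is the distance to the negative orthant in the norm $\sqrt Q$, and $\widetilde{\y}$ is the projection of $\y$ on the polar cone $\{\bS\g:\g\geq\boldsymbol{0}\}$. In particular $W(\y)=Q(\y)-Q(\y-\widetilde{\y})$.

The chi-bar law in Theorem 2 of Mart\'{\i}n, Mata and Pardo (2014) is the law of $W(\Z)$ for $\Z\sim\mathcal{N}(\boldsymbol{0},\bS)$ and $\bS^{-1}=\boldsymbol{K}(\bnu)\otimes\boldsymbol{K}(\boldsymbol{\pi})$. Here $\boldsymbol{K}(\q)$ is the matrix of the form $\sum_j(y_j-y_{j-1})^2/q_j$, with $y$ zero at both ends. Its inverse is the covariance matrix of a Brownian bridge at the partial sums of $\q$. The law of $W(\Z)$ is unchanged if $\bS$ is rescaled to a correlation matrix.

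\subsection{Proposition\label{Prop}}

Fix integers $k_1,k_2\geq1$ and a positive probability vector $\boldsymbol{\pi}=(\pi_3,\ldots,\pi_J)$. Consider a sequence of fibres with $n_i/n\to\nu_i$, $N_{\bullet1}=k_1$, $N_{\bullet2}=k_2$ and $N_{\bullet j}/n\to\pi_j$ for $j\geq3$. Let $\sigma_{ij}^2$ be the variances and $\bS$ the correlation matrix of $\boldsymbol{K}^{-1}(\bnu)\otimes\boldsymbol{K}^{-1}(\boldsymbol{\pi})$. A table $\N$ with these margins is determined by its \emph{coordinates} $(\x,\Y)$, where $\x$ consists of its first two columns and
\[
Y_{ij}=\frac{F_{ij}(\N)-F_{ij}(\Nh)}{\sigma_{ij}\sqrt n},\qquad i<I,\ 3\leq j<J.
\]
Let $M$ be the law of two independent multinomial columns with sizes $k_1,k_2$ and probabilities $\bnu$. The following hold, (b) and (c) uniformly for bounded coordinates.
\begin{enumerate}
\item[(a)] Under the conditional null law $P$, $(\x,\Y)$ converges in distribution to $M\otimes\mathcal{N}(\boldsymbol{0},\bS)$.
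\item[(b)] $P(\N')/P(\N)=(1+o(1))\exp\{(Q(\Y)-Q(\Y'))/2\}\,M(\x')/M(\x)$.
\item[(c)] If $U$ is $T_\phi$ or $S_\phi$ and $\x$ is positive, then $U=u(\x)+W(\Y)+o(1)$. The finite number $u(\x)$ does not depend on $J$ or $\boldsymbol{\pi}$, and it equals $s_\phi(\x)$ if $\x$ is strictly ordered.
\end{enumerate}

\begin{proof}
Take real tables $\boldsymbol{z},\boldsymbol{z}'$ with the given margins and bounded coordinates $(\boldsymbol{\xi},\boldsymbol{\zeta})$, $(\boldsymbol{\xi}',\boldsymbol{\zeta}')$. For $j\geq3$, up to $O(1)$, the entries of $\boldsymbol{z}-\boldsymbol{z}'$ are the mixed differences of $\sqrt n\,\sigma_{ij}(\zeta_{ij}-\zeta'_{ij})$. Taylor's formula and the definition of $\boldsymbol{K}$ give
\begin{equation}
2\sum_i\sum_{j\geq3}z'_{ij}\phi(z_{ij}/z'_{ij})=\sum_i\sum_{j\geq3}\frac{(z_{ij}-z'_{ij})^2}{n\nu_i\pi_j}+o(1)=Q(\boldsymbol{\zeta}-\boldsymbol{\zeta}')+o(1).\label{taylor}
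\end{equation}

Under $P$, the first two columns arise by drawing $k_1+k_2$ of the $n$ patients without replacement. Given them, the rest of the table is hypergeometric, and its classical normal limit yields (a). On a fibre, $P(\N)\propto\prod\widehat N_{ij}^{N_{ij}}/N_{ij}!$. Stirling's formula in the columns $j\geq3$, together with (\ref{taylor}), yields (b).

For (c) we may pass to a subsequence on which $\x$ is fixed and $\Y\to\y$. Let $\widetilde{\x}$ minimize $s_{\phi_0}(\boldsymbol{\xi})$ over the nonnegative arrays with column totals $k_1,k_2$ and $F(\boldsymbol{\xi})\geq F(\x)$. It is unique and positive, as in the proof of Theorem \ref{ThDual}. If $\x$ is strictly ordered, then $\widetilde{\x}=\x$. Indeed, the first order condition follows from (\ref{parts}) with $g=\log r$, after appending a third column that equalizes the row totals and has $r_{i3}=1$.

Since $d_0(\Nt,\Nh)\leq d_0(\N,\Nh)=O(1)$, Pinsker's inequality shows that $\Nt$ has bounded coordinates. Any limit point $(\boldsymbol{\xi},\boldsymbol{\zeta})$ of them has $F(\boldsymbol{\xi})\geq F(\x)$ and $\boldsymbol{\zeta}\geq\y$. Comparing $\Nt$ with the table whose coordinates are $(\widetilde{\x},\widetilde{\Y})$ gives
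\[
s_{\phi_0}(\boldsymbol{\xi})+Q(\boldsymbol{\zeta})\leq s_{\phi_0}(\widetilde{\x})+W(\y).
\]
So the coordinates of $\Nt$ converge to $(\widetilde{\x},\widetilde{\y})$. By (\ref{taylor}),
\[
S_\phi\to s_\phi(\widetilde{\x})+W(\y),\qquad T_\phi\to s_\phi(\x)-2d_\phi(\x,\widetilde{\x})+Q(\y)-Q(\y-\widetilde{\y}),
\]
which proves (c).
\end{proof}

\subsection{Lemma\label{Lem}}

Put $m=J-3$, and define $\boldsymbol{\pi}$ by $\pi_3+\cdots+\pi_j=4^j/(1+4^j)$ for $3\leq j<J$. Let $\Z\sim\mathcal{N}(\boldsymbol{0},\bS)$, with $\bS$ as in Section \ref{Prop}, and let $\delta=\E W(\Z)$. For each $A>0$ there is $C$, depending only on $A$ and $\bnu$, such that for large $m$:
\begin{enumerate}
\item[(a)] the eigenvalues of $\bS$ lie in $[1/C,C]$, and $\mathrm{Var}\,W(\Z)\leq Cm$;
\item[(b)] $\Pr(v\leq W(\Z)\leq v+1)\leq C/\sqrt m$ for all $v$;
\item[(c)] $\Pr(v<W(\Z)<v+1)\geq1/(C\sqrt m)$ if $|v-\delta|\leq A\sqrt m$;
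\item[(d)] $\E\widetilde Z_h^2\leq C$ for some index $h=(i,j)$.
\end{enumerate}

\begin{proof}
The matrix $\bS$ is the Kronecker product of a fixed nonsingular matrix and $(2^{-|j-l|})_{j,l}$. The eigenvalues of the latter lie in $[1/3,3]$. Hence
\[
C^{-1}\sum_h\max(y_h,0)^2\leq W(\y)\leq Q(\y),
\]
and $\delta$ is of exact order $m$. The law of $W(\Z)$ is that of $\chi^2_V$ for a random $V$, so $\E V=\delta$ and $\mathrm{Var}\,W(\Z)=2\delta+\mathrm{Var}\,V$. For the squared projection of a standard normal vector on a closed convex cone, the variance is at most four times the mean (Goldstein, Nourdin and Peccati (2017), Theorem 1.1). This gives (a) and $\mathrm{Var}\,V\leq2\delta$.

By Chebyshev's inequality, $\Pr(V<\delta/2)\leq8/\delta$ and $\Pr(|V-\delta|\leq2\sqrt\delta)\geq1/2$. By Stirling's formula, the $\chi^2_k$ density is $O(k^{-1/2})$ everywhere for $k\geq2$. For large $k$ it is of that exact order within $O(\sqrt k)$ of $k$. This gives (b) and (c). Finally $\sum_h\E\widetilde Z_h^2\leq C\delta$, which gives (d).
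\end{proof}

\subsection{Proof of Theorem \ref{ThMain}\label{PfMain}}

We may assume $\varepsilon<\alpha/4$, and it suffices to obtain the inequalities in (ii) with $5\varepsilon$ in place of $\varepsilon$. Call a pair of integers $(k_1,k_2)$ \emph{good} if $|k_j-\kappa|\leq\kappa^{2/3}$ for $j=1,2$. Fix $\kappa>2/(\varepsilon\min\nu_i)$ so large that the following hold.
\begin{itemize}
\item Two independent Poisson variables of mean $\kappa$ form a good pair with probability at least $1-\varepsilon$.
\item For each good pair, $M$ gives probability at least $1-\varepsilon$ to the positive arrays.
\item For each good pair there are strictly ordered integer arrays $\x^-,\x^+$, with those column totals, such that
\begin{equation}
F(\x^+)\geq F(\x^-)+\boldsymbol{1},\qquad s_\phi(\x^+)\leq s_\phi(\x^-)-4.\label{gadget}
\end{equation}
\end{itemize}
For the last item, multiply the columns of the arrays in Theorem \ref{ThRev} by $k_1,k_2$ and round. This works for large $\kappa$ because $s_\phi$ is continuous and homogeneous of degree one, and all the inequalities in that theorem are strict.

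Take $m$, $\boldsymbol{\pi}$, $\Z$ and $h$ from Section \ref{Lem}, and put $t=\log m$. A fibre is \emph{good} if $(N_{\bullet1},N_{\bullet2})$ is good and $|N_{\bullet j}/n-\pi_j|\leq n^{-1/3}$ for $j\geq3$. There are finitely many good pairs, so Proposition \ref{Prop} holds uniformly over good fibres. Below, $m$ is large, $n$ is large given $m$, and constants $C$ depend on neither. In particular $|u(\x)|\leq C$.

\medskip\noindent\textit{Step 1: The critical values.} Let $c_-$ and $c_+$ be the upper $\alpha+2\varepsilon$ and $\alpha-2\varepsilon$ quantiles of $W(\Z)$. We claim that $c_-\leq c\leq c_+$ on good fibres.

In the estimated chi-bar law, the correlations between components with $j\leq2$ and components with $j\geq3$ tend to $0$. That law therefore converges to the law of $W(\Z)+W_0$. Here $W_0\geq0$ is independent of $\Z$ and has mean at most $2(I-1)$. The claim follows from Lemma \ref{Lem}(b). For the conditional value, Proposition \ref{Prop} gives $|U-W(\Y)|\leq C$ outside an event of conditional probability at most $\varepsilon+o(1)$, and Lemma \ref{Lem}(b) applies again. By Chebyshev's inequality, in both cases $|c-\delta|\leq C\sqrt m$.

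\medskip\noindent\textit{Step 2: Reversals across the critical value.} In a good fibre define
\begin{align*}
\mathcal{D}&=\{\N:\ \x=\x^-,\ \|\Y\|_\infty\leq m,\ Y_h\leq t-1,\ 1<s_\phi(\x^-)+W(\Y)-c<2\},\\
\mathcal{B}&=\{\N:\ \psi(\N)=0,\ \|\Y\|_\infty\leq m,\ Y_h>t\}.
\end{align*}
The events $\|\Z\|_\infty\geq m$ and $Z_h\geq t-1$ have probability $o(m^{-1/2})$. So Proposition \ref{Prop}(a) and Lemma \ref{Lem}(c) give
\begin{equation}
P(\mathcal{D})\geq1/(C\sqrt m),\qquad P(\mathcal{B})\leq\exp\{-t^2/2\}.\label{masses}
\end{equation}

For $\N\in\mathcal{D}$, let $\N^+$ be the table with the same margins, first two columns $\x^+$, and
\[
F_{ij}(\N^+)=F_{ij}(\N)+\lceil m^{-3}\sigma_{ij}\sqrt n\,\rceil,\qquad i<I,\ 3\leq j<J.
\]
Its entries are positive integers, and $\N\mapsto\N^+$ is injective. We have $Q(\Y^+-\Y)\leq Cm^{-5}$ and $W(\Y)\leq Q(\Y)\leq Cm^3$. Both $\sqrt Q$ and $\sqrt W$ are $1$-Lipschitz in the norm $\sqrt Q$. So $Q$ and $W$ change by at most $C/m$ from $\Y$ to $\Y^+$. By (\ref{gadget}) and Proposition \ref{Prop}(b), (c),
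\begin{equation}
\psi(\N)=1,\qquad\psi(\N^+)=0,\qquad P(\N)\leq CP(\N^+).\label{pair}
\end{equation}
Also $Y_h^+<t$, so $\N^+\notin\mathcal{B}$.

Put $\eta=m^{-5}$. For all $\N\in\mathcal{D}$ and $\N'\in\mathcal{B}$ we have, in every component,
\begin{equation}
F(\N)<(1-\eta)F(\N^+)+\eta F(\N').\label{mix}
\end{equation}
For $j\leq2$ this follows from (\ref{gadget}), since $1-\eta>\eta(k_1+k_2)$. For $j\geq3$ it follows from $(1-\eta)m^{-3}>2m\eta$.

\medskip\noindent\textit{Step 3: The improved test.} Put $\theta=P(\mathcal{B})/(\eta P(\mathcal{D}))$. By (\ref{masses}), $\theta\leq Cm^{11/2}\exp\{-(\log m)^2/2\}$, which tends to $0$. In each good fibre set
\[
\psi'=1\ \text{on }\mathcal{B},\qquad\psi'=1-\theta\ \text{on }\mathcal{D},\qquad\psi'(\N^+)=(1-\eta)\theta\frac{P(\N)}{P(\N^+)}\ \text{ for }\N\in\mathcal{D}.
\]
At all other samples set $\psi'=\psi$. By (\ref{pair}), $0\leq\psi'\leq1$. Write $L(\N)=\exp\{\g^TF(\N)\}$. Summing over a good fibre,
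\[
\sum(\psi'-\psi)LP=\sum_{\N\in\mathcal{D}}\sum_{\N'\in\mathcal{B}}\frac{P(\N)P(\N')}{\eta P(\mathcal{D})}\bigl[(1-\eta)L(\N^+)+\eta L(\N')-L(\N)\bigr].
\]
Each bracket vanishes under $H_0$. Under $H_1$ it is positive, by (\ref{mix}) and the convexity of the exponential. This proves (i), provided that $\mathcal{B}$ is nonempty in some good fibre. That will follow from Step 4.

\medskip\noindent\textit{Step 4: The two distributions.} Under $P_0$ let every row have probabilities $(\kappa/n,\kappa/n,(1-2\kappa/n)\boldsymbol{\pi})$. Write $h=(i,j)$ and $\tau=2t/(\sigma_h\sqrt n)$. Obtain $P_1$ by multiplying the probabilities of the cells $(a,b)$ with $a\leq i$, $b\leq j$ by $\exp\{\tau\}$, and renormalizing the rows. Its only nonzero local log odds ratio is $\gamma_h=\tau$.

Under both laws, the entries of $\x$ converge to independent Poisson variables with means $\kappa\nu_a$. So all expected counts exceed $1/\varepsilon$. Moreover, with probability at least $1-2\varepsilon-o(1)$, the fibre is good and $\x$ is positive. By the multinomial central limit theorem, $\Y$ converges in distribution to $\Z$ under $P_0$ and to $\Z+\boldsymbol{v}$ under $P_1$, where $\boldsymbol{v}$ is $2t$ times column $h$ of $\bS$. Since $\widetilde{\Z}+\boldsymbol{v}\geq\Z+\boldsymbol{v}$,
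\[
W(\Z+\boldsymbol{v})\leq Q(\widetilde{\Z}+\boldsymbol{v})=W(\Z)+4t\widetilde Z_h+4t^2.
\]
By Lemma \ref{Lem}(d), the last two terms are $o_p(\sqrt m)$ as $m\to\infty$. Step 1, Proposition \ref{Prop}(c) and Lemma \ref{Lem}(b) now give
\[
|\E_{P_0}\psi-\alpha|\leq5\varepsilon,\qquad\E_{P_1}\psi\leq\alpha+5\varepsilon.
\]
On the other hand, $\psi'=1$ whenever the fibre is good, $\|\Y\|_\infty\leq m$ and $Y_h>t$. As $v_h=\|\boldsymbol{v}\|_\infty=2t$, we get $\E_{P_1}\psi'\geq1-2\varepsilon$. For small $\varepsilon$ this exceeds $\E_{P_1}\psi$, so some $\mathcal{B}$ is nonempty.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{ThRho}\label{PfRho}}

Constants $C$ now depend only on $\lambda$.

\medskip\noindent\textbf{The case $0<\lambda\leq1$.} Let $\p\preceq\q$ be ordered probability tables. Divide the unit square into rectangles whose sides are the marginal probabilities. Let $f$ and $g$ take the values $p_{ij}/\widehat p_{ij}$ and $q_{ij}/\widehat q_{ij}$ on these rectangles. They are densities with uniform margins, and their distribution functions satisfy $F_f\leq F_g$, by bilinear interpolation. Put $D=\iint\phi_\lambda(g)=d_\lambda(\q,\widehat{\q})$. We shall prove that
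\begin{equation}
\iint(f-34)_+^{1+\lambda}\leq CD.\label{goal}
\end{equation}
This suffices, by (\ref{KL}) and the inequalities
\[
\phi_\lambda(x)\leq C\phi_0(x)+C(x-34)_+^{1+\lambda},\qquad\phi_0(x)\leq C\phi_\lambda(x).
\]
By transposition we need only integrate over $s<t$ in (\ref{goal}).

\medskip\noindent\textit{Step 1: A pointwise bound.} Put
\[
b(z)=z-F_f(z,z),\qquad u(s,t)=\int_0^tf(s,t')\,dt'\leq1.
\]
Each of the rectangles $[0,z]\times[z,1]$ and $[z,1]\times[0,z]$ has mass $b(z)$ under $f$, and at most $b(z)$ under $g$. The function $b$ is $1$-Lipschitz, positive on $(0,1)$, and zero at the ends. As $\p$ is ordered, $u$ is nonincreasing in $s$, and
\[
f(s,t)f(s',t')\leq f(s,t')f(s',t)\qquad\text{for }s<s',\ t'<t.
\]
For $s\leq z\leq t$, integrate this over $s'>z$ and $t'<z$. For $0<z<1$ we obtain
\begin{equation}
f(s,t)\leq\frac{u(s,z)}{b(z)}\leq\frac1{b(z)},\qquad\text{hence}\qquad\iint_{s\leq z\leq t}f^{1+\lambda}\leq b(z)^{1-\lambda}.\label{point}
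\end{equation}

\medskip\noindent\textit{Step 2: Cutting the diagonal.} We make a Vitali-type selection. Start with the set of cuts $\mathcal{Z}=\{0,1\}$. While the set $\{s\in(0,1):\mathrm{dist}(s,\mathcal{Z})\geq8b(s)\}$ is nonempty, add to $\mathcal{Z}$ a point of it that minimizes $b$. Since $f$ is bounded, $b(s)/\min(s,1-s)\to1$ at both ends. So these sets are compact, $b$ is bounded below on them, and the procedure stops. The values of $b$ at successive cuts do not decrease. Consequently
\begin{equation}
\mathrm{dist}(s,\mathcal{Z})\leq8b(s)\quad\text{for all }s,\label{cover}
\end{equation}
and $b\leq\ell/8$ at both ends of a gap of length $\ell$ between adjacent cuts.

The square built on such a gap has mass at least $3\ell/4$ under $g$. Call the gap \emph{short} if $\ell\leq1/2$. The mean of $g$ on its square is then at least $3/(4\ell)\geq3/2$, and Jensen's inequality gives
\[
\sum_{\text{short gaps}}\ell^{1-\lambda}\leq CD.
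\]
At most one gap is not short, so every interior cut is an end of a short gap. Also $b\leq\ell$ at the midpoint of a gap. Let $\mathcal{Z}'$ consist of the interior cuts and the midpoints of the short gaps. Because $\lambda\leq1$,
\begin{equation}
\sum_{z\in\mathcal{Z}'}b(z)^{1-\lambda}\leq CD.\label{cuts}
\end{equation}
By (\ref{point}) and (\ref{cuts}), the pairs $s<t$ separated by a point of $\mathcal{Z}'$ contribute at most $CD$ to (\ref{goal}). At the midpoint of a gap that is not short, (\ref{cover}) gives $b\geq1/32$. So $f\leq32$ at the pairs separated by it, and these contribute nothing.

\medskip\noindent\textit{Step 3: Pairs in the same half of a gap.} The reflection $(s,t)\mapsto(1-t,1-s)$ preserves the hypotheses and exchanges left and right halves. So let $z<s<t$ lie in the left half of a gap that starts at $z$. By (\ref{cover}), $t-z\leq8b(t)$. Thus $b(z)\leq9b(t)$, and
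\[
b(t)\geq(t-z+b(z))/17.
\]
Let $Ag(s,t)$ be the mean of $g$ on $[z,s]\times[z,t]$. We have $F_f(z,t)\geq z-b(z)$ and
\[
F_f(s,t)\leq F_g(s,t)\leq z+b(z)+(s-z)(t-z)Ag(s,t).
\]
By monotonicity, $(s-z)u(s,t)\leq F_f(s,t)-F_f(z,t)$. Combine these bounds with $u\leq1$ and with $f(s,t)\leq u(s,t)/b(t)$ from (\ref{point}). This gives
\[
f\leq17(Ag+e),\qquad e(s,t)=\frac{\min\{1,2b(z)/(s-z)\}}{t-z+b(z)}.
\]
Therefore $(f-34)_+\leq17\bigl(A[(g-2)_+]+e\bigr)$.

If $z=0$ then $e=0$. Otherwise direct integration gives $\iint e^{1+\lambda}\leq Cb(z)^{1-\lambda}$, and these terms are summed by (\ref{cuts}). Since $\lambda>0$, Hardy's inequality in each variable bounds the integral of $(A[(g-2)_+])^{1+\lambda}$ by $C$ times that of $(g-2)_+^{1+\lambda}$, both over the square built on the half gap. These squares are disjoint, and $(g-2)_+^{1+\lambda}\leq C\phi_\lambda(g)$. This proves (\ref{goal}).

\medskip\noindent\textbf{The case $\lambda<0$.} For $x\geq1$ we now have $\phi_\lambda(x)\leq\min\{(x-1)^2/2,\ x/|\lambda|\}$. Fix $k\geq2$ and put $R=8^k$, $\mu=R^{k+1}$. Define $a_i$ by $a_1+\cdots+a_i=R^i$, and give the cell $(i,j)\in\{1,\ldots,k\}^2$ the weight $a_ia_j$. Consider the rectangles
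\[
A_h=\{i\leq h,\ j\leq k+1-h\}\ \ (1\leq h\leq k),\qquad B_h=\{i\leq h+1,\ j\leq k+1-h\}\ \ (1\leq h<k).
\]
They have weights $\mu$ and $R\mu$, and $B_h$ is the smallest rectangle containing $A_h$ and $A_{h+1}$. Put
\[
f=\prod_h(1+1_{A_h}),\qquad g=\bigl(1+2\mu R^{-2}1_{\{(1,1)\}}\bigr)\prod_h(1+R^{-1}1_{B_h}).
\]
Both arrays are at least $1$ and nonincreasing in each index, and both have local odds ratios at least $1$.

Let $G$ be a rectangle with corner $(1,1)$ that contains exactly $l$ of the $A_h$. These are consecutive, so $G$ contains at least $l-1$ of the $B_h$. Expand $f-1$ as a sum of fewer than $2^k$ indicators of intersections. Within $G$, $l$ of these have weight $\mu$ and the others have weight at most $\mu/R$. Hence
\begin{equation}
\sum_Ga_ia_j(f_{ij}-1)\leq(l+1)\mu=2\mu+(l-1)\mu\leq\sum_Ga_ia_j(g_{ij}-1).\label{dom}
\end{equation}
The part of $A_h$ in row $h$ has weight at least $\mu/2$, so
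\[
\sum a_ia_j\phi_\lambda(f_{ij})\geq k\mu\,\phi_\lambda(2)/2.
\]
For $g$, the cell $(1,1)$ contributes at most $C\mu$. Elsewhere $g-1\leq2k/R$, and $g=1$ outside a set of weight at most $kR\mu$. So
\[
\sum a_ia_j\phi_\lambda(g_{ij})\leq C\mu+2k^3\mu/R\leq C\mu.
\]

For large $L$, border the array $(a_ia_jf_{ij})$ with a last row and a last column, so that the first $k$ row and column totals are $La_i$ and the grand total is $L^2$. Call the result $\x$, and obtain $\y$ from $g$ in the same way. By (\ref{dom}), $\x\preceq\y$. For $i,j\leq k$ we have $\widehat x_{ij}=a_ia_j$ and
\[
\frac{x_{i,k+1}}{\widehat x_{i,k+1}}=1-\frac{\sum_ja_j(f_{ij}-1)}{L-R^k}.
\]
This ratio is positive, at most $1$ and nondecreasing in $i$. The last row behaves in the same way, and the ratio in the last cell is at least $1$. So $\x$ is ordered, and likewise $\y$. As $L\to\infty$, the border contributes $O(1/L)$ to both divergences. Therefore $\rho_\lambda\geq k/C$ for every $k$.\ \rule{0.5em}{0.5em}

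\end{document}
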